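# ON UNIVERSALITY OF CONDITIONING IN FRUSTRATED GAUSSIAN LATTICE FIELDS

Claude

*Autonomous unpublished manuscript*

Gaussian Markov fields on $\mathbb Z^d$, $d\ge2$, are considered. The graph is connected, translation invariant and of finite degree, the concentration matrix is bounded with a bounded inverse, and its nonzero entries stay away from zero. Such a field is shown to be universal once every ball of some fixed radius contains a frustrated cycle: on any $n$ sufficiently distant sites, every correlation matrix close enough to the identity is attained exactly by conditioning on a suitable, in general infinite, set of other sites. No parameter of the field is adjusted. For periodic fields a dichotomy follows. Either all finite conditional independence structures obtained by conditioning and marginalizing are separation graphoids, or they include every structure that has regular Gaussian representations arbitrarily close to the identity matrix. The latter structures are precisely those common to all frustrated periodic fields.

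*Keywords:* Gaussian Markov random field, conditional independence, gaussoids, separation graphoids, minors, frustrated cycles, Markov perfectness, universality

*AMS Subject Classification:* 60G15, 60G60, 62H22, 05C22

## 1. INTRODUCTION

Separation in a graph forces conditional independence (*CI*) in the Gaussian vectors that are Markov with respect to the graph. Lněnička and Matúš [14] proved that on a finite graph a single vector can avoid all further *CI* statements. It suffices to put the same weight $\varepsilon$ on all edges of the concentration matrix, finitely many values of $\varepsilon$ excepted. Almost every choice of weights does as well [1], and analogous results hold for directed graphs, see [7]. The same paper [14] introduced gaussoids and classified the *CI* structures of four regular Gaussian variables. Most of these structures do not come from separation, and they rest on exact algebraic coincidences among the parameters. With more variables they admit no finite axiomatization [19] and have an intricate geometry [4, 6].

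This paper asks which of these structures occur inside one Markov field on a lattice, such as a conditional autoregression [2]. The parameters are fixed, and only the conditioning set can be chosen. For attractive interactions, *CI* coincides with separation, as is well known in finite dimension [10]. Without attractiveness, approximate coincidences are known to be frequent in finite directed models [20], and the Markov properties of infinite fields were treated in [18]. None of these works describes the exact *CI* structures inside a field that is not attractive.

The main result, Theorem 1 in Section 2, concerns uniformly nondegenerate fields on lattice graphs in dimension at least two, with a frustrated cycle in every ball of some fixed radius. Conditioning alone gives any $n$ distant sites of such a field any prescribed, sufficiently weak correlations. For periodic fields there is consequently nothing between the separation graphoids and the class of all structures representable near the identity matrix, see Theorem 2. The second alternative holds, for example, for the equal weights of [14] on the triangular lattice, at every admissible $\varepsilon>0$. Exact attainment needs infinite conditioning sets, while finite ones give exponentially small errors.

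In Section 3 a hexagonal lattice with many frustrated faces is found inside the graph. Section 4 turns discrete choices of conditioning sites into continuous parameters. Section 5 deals with the crossings that cannot be drawn in two dimensions. The proof is completed in Section 6, where the consequences and the assumptions are discussed.

## 2. CONDITIONAL INDEPENDENCE IN GAUSSIAN FIELDS

Let $N$ be a countable set of *sites* and $0<\kappa<1$. A real symmetric matrix $Q=(q_{uv})_{u,v\in N}$ is *$\kappa$-uniform* if $\kappa I\le Q\le I$ on $\ell^2(N)$ and its nonzero off-diagonal entries are at least $\kappa$ in absolute value. Its *graph* joins $u\ne v$ when $q_{uv}\neq0$. The degrees are at most $\kappa^{-2}$. A centered Gaussian family $\xi=(\xi_v)_{v\in N}$ with covariance $Q^{-1}$, where $Q$ is $\kappa$-uniform for some $\kappa$, is a *uniform field*. The upper bound $I$ is only a normalization, because scaling does not change correlations.

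For $U\subseteq N$ let $Q_U$ be the principal submatrix and $\Gamma_U=(Q_U)^{-1}$. By block inversion, $\Gamma_U$ is the conditional covariance of $\xi_U$ given $\xi_{N\setminus U}$. For $V\subseteq U$, the inverse of the $V$-block of $\Gamma_U$ is the Schur complement

$$Q_V-Q_{V,U\setminus V}\,\Gamma_{U\setminus V}\,Q_{U\setminus V,V}.$$

Passing to it is called *eliminating* $U\setminus V$. Elimination can be done in stages and keeps the spectrum in $[\kappa,1]$. On matrices with such spectra it is Lipschitz with the constant $\kappa^{-2}$.

The *sign* of an edge $uv$ is $\sigma(uv)=\operatorname{sgn}(-q_{uv})$. The sign of a path or cycle is the product over its edges. A cycle of sign $-1$ is *frustrated*. If there is no such cycle, for instance in a tree, then changing the signs of some variables makes $Q$ *attractive*, that is, nonpositive off the diagonal [11].

**Lemma 1.** Let $Q$ be $\kappa$-uniform, $\Gamma=Q^{-1}$, and let distances be measured in the graph of $Q$.

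(a) $|\Gamma(u,v)|\le\kappa^{-1}(1-\kappa)^{\operatorname{dist}(u,v)}$.

(b) Suppose that the ball of radius $m$ around $u$ is the same, and carries the same entries, for $Q$ and for another $\kappa$-uniform matrix with inverse $\Gamma'$. Then $|\Gamma(u,v)-\Gamma'(u,v)|\le2\kappa^{-1}(1-\kappa)^m$ for $v$ in the ball.

(c) If $Q$ is attractive then $\Gamma(u,u)\ge1$ and $\Gamma(u,w)\ge\kappa^{\operatorname{dist}(v,w)}\Gamma(u,v)\ge0$. Moreover, $\Gamma_U(u,v)$ is nondecreasing in $U$ and continuous along increasing sequences of sets. The increment $\Gamma_{U\cup\{w\}}(u,v)-\Gamma_U(u,v)$ is nondecreasing in $U\not\ni w$.

*Proof.* The series $\Gamma=\sum_{m\ge0}(I-Q)^m$ expresses $\Gamma(u,v)$ as a sum over the walks from $u$ to $v$, with pauses allowed, cf. [15]. Since $\|I-Q\|\le1-\kappa$, (a) and (b) follow. In the attractive case all walks have nonnegative weights, and $\Gamma=I+\Gamma(I-Q)$ gives the inequalities. Finally, $\Gamma_U$ sums the walks within $U$, and the increment sums the walks within $U\cup\{w\}$ that visit $w$. $\square$

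As in [14], a *relation* over a finite set $V$ is a set of couples $(ij|L)$ with $i,j\in V$ distinct and $L\subseteq V\setminus\{i,j\}$. A positive definite matrix $A$ *represents* the relation $\langle\!\langle A\rangle\!\rangle$ of the *CI* statements valid in a Gaussian vector with covariance $A$. A relation is *representable near the identity* if it has representations arbitrarily close to $I$, a property studied in [5].

For a finite $V\subseteq N$ and any $K\subseteq N\setminus V$, consider the relation

$$\{(ij|L):\ \xi_i\text{ and }\xi_j\text{ are conditionally independent given }\xi_{K\cup L}\}$$

over $V$. This relation and its isomorphic copies are called *minors* of $\xi$, extending the terminology of [16]. It is represented by the conditional correlation matrix of $\xi_V$ given $\xi_K$.

**Definition 1.** A *lattice graph* is a connected, translation invariant graph of finite degree on $\mathbb Z^d$. A *lattice field* is a uniform field whose graph is a lattice graph. It is *frustrated* if it has a frustrated cycle, and *densely frustrated* if, for some $r$, every ball of radius $r$ contains one. It is *periodic* if $Q$ is invariant under a group of translations of finite index.

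The entries of $Q$ in a lattice field may vary from place to place. A frustrated periodic field is densely frustrated.

**Theorem 1.** Let $\xi$ be a densely frustrated lattice field on $\mathbb Z^d$, $d\ge2$, and let $n\ge2$. There exists $D$ with the following property. For any sites $w_1,\dots,w_n$ at mutual distances at least $D$ there is $\eta>0$ such that every $n\times n$ correlation matrix with off-diagonal entries in $[-\eta,\eta]$ is the conditional correlation matrix of $\xi_{w_1},\dots,\xi_{w_n}$ given $\xi_K$, for some $K\subseteq\mathbb Z^d\setminus\{w_1,\dots,w_n\}$.

The proof occupies Sections 3–6. It constructs the complement $U$ of $K$, thus an induced subgraph.

## 3. FRUSTRATED WALLS IN LATTICE GRAPHS

Let $G$ be a lattice graph and $S$ the set of neighbours of the origin. Then $S=-S$ generates $\mathbb Z^d$. For a vertex $t$ of the convex hull of $S$, choose a linear function $\varphi$ that has no zero in $S$ and attains its maximum over $S$ at $t$.

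A *bridge* is an induced path on which $\varphi$ is minimal only at the first vertex and maximal only at the last one. Single sites are bridges, and so are single steps $s\in S$ with $\varphi(s)>0$. No edge changes $\varphi$ by more than $\varphi(t)$. Hence two bridges, one ending at $v$ and the other starting at $v+t$, join into a bridge. In particular, bridges can be prolonged at both ends by steps $t$.

**Lemma 2.** If $G$ has a frustrated cycle then, for some $k$, two bridges from $-kt$ to $kt$ have opposite signs.

*Proof.* Let $u,v$ be any sites and $Y$ a path between them. For large $k$, a shortest path from $u$ to $v+2kt$ within

$$\{u,u+t,\dots,u+kt\}\cup(Y+kt)\cup\{v+kt,\dots,v+2kt\}$$

is a bridge. Using such bridges and their translates, any two bridges with common ends can be prolonged, in the same way, to bridges from $-kt$ to $kt$ for some $k$. Thus, if the assertion fails, bridges with common ends always have equal signs.

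Change signs at the sites so that all edges in the direction $t$ are positive. Comparing the bridges with the steps $s,t$ and $t,s$, where $\varphi(s)>0$, shows that $\sigma$ is invariant under translation by $t$.

Consider two $\varphi$-increasing paths from $u$ to $v$. Insert a step $t$ after each of their steps, and append further steps $t$ to the shorter one. This preserves the signs and produces two bridges with common ends. Hence all increasing paths from $u$ to $v$ have the same sign $\sigma(u,v)$.

Since $S$ generates $\mathbb Z^d$, any two sites have increasing paths to a common site. Put $\chi(v)=\sigma(0,w)\sigma(v,w)$, where $w$ is such a site for $0$ and $v$. Passing from two choices of $w$ to a common successor shows that $\chi$ is well defined. Then $\sigma(uv)=\chi(u)\chi(v)$ on every edge, so no cycle is frustrated. $\square$

A *wall* is an induced subgraph of $G$ that arises from the infinite hexagonal lattice by replacing its edges with paths, called *links*, whose lengths are bounded and at least four. Contracting one of the three parallel classes of edges turns the hexagonal lattice into the square grid $\mathbb Z^2$, with faces corresponding to faces. This is the *grid* of the wall.

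**Lemma 3.** The graph of a densely frustrated lattice field on $\mathbb Z^d$, $d\ge2$, contains a wall in which every face with both grid coordinates even is frustrated. In suitable linear coordinates on $\mathbb R^d$, the links at the grid vertex $(x,y)$ lie within a bounded distance of $(x,y,0,\dots,0)$.

*Proof.* Project the convex hull of $S$ onto a coordinate plane. The image is a centrally symmetric polygon with nonempty interior. Choose linear coordinates $x,y$ in the plane so that $(1,0)$ and $(0,-1)$ are consecutive vertices of the polygon, and regard $x,y$ as functions on $\mathbb R^d$. Then $|x-y|\le1$ on $S$.

Let $t_1,t_2$ be vertices of the convex hull of $S$ over $(-1,0)$ and $(0,-1)$, and let $t_3$ maximize $x+y$ over $S$. The maximum is at least one, so $x(t_3),y(t_3)\ge0$. The values of $x-y$ show that the rays $\{0,t_1,2t_1,\dots\}$ and $\{0,t_2,2t_2,\dots\}$ together induce a two-way infinite path. The values of $x+y$ show that $\{t_3,2t_3,\dots\}$ induces a path, attached to the former only by the edge from $0$ to $t_3$.

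For an integer $L$ let $\Lambda$ be the group generated by $L(t_1-t_2)$ and $L(t_1-t_3)$. Consider the paths

$$z,\ z+t_k,\ \dots,\ z+Lt_k,\qquad z\in\Lambda,\quad k=1,2,3.$$

They project onto the edges of a tiling of the plane by translates of a convex hexagon, possibly with two straight angles. Two paths with a common end induce no additional edge, by the previous paragraph and $S=-S$. Disjoint paths are at a distance of order at least $L$. Hence, for large $L$, the paths are the links of a wall. Contracting the links in the direction $t_1$ identifies its grid with $\Lambda$, which gives the coordinates.

Now apply Lemma 2 with $t=t_1$. The sign functions that have a frustrated cycle within distance $r$ of the origin form a compact set in the product topology. Therefore finitely many pairs of bridges serve for all of them, and these bridges can be prolonged to a common $k$. By dense frustration, every translate of this finite family contains bridges of both signs.

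Let $L$ be large compared with these bridges. The faces with even coordinates have no link in common. In each of them, replace the middle part of one link in the direction $t$ by a translated bridge, chosen so that the face becomes frustrated. The link remains an induced path, and its new sites are far from all other links. $\square$

Such a wall is fixed from now on, and $h$ denotes five times the maximal length of a link. Every subgraph of the grid with degrees at most three lifts to a subdivision of itself that is a union of links. The lift is an induced subgraph of $G$, even when the original subgraph is not induced in the grid. Subgraphs of the grid are identified with their lifts.

## 4. ADJUSTING COVARIANCES BY CONDITIONING

Put

$$C=\kappa^{-2h-2},\qquad\theta=\frac{\kappa^{2h+3}}{4C},$$

and fix an integer $M$ with $(1-\theta)^M\le\theta$.

Let $T$ induce a tree in the graph of a $\kappa$-uniform matrix. A *tooth* is a site outside $T$ with exactly one neighbour in $T$, called its *base*. A *comb* is a finite or infinite sequence of distinct teeth whose consecutive bases are at distance at most $h$ in $T$. In a family of combs, all teeth are required to be distinct and pairwise nonadjacent.

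Combs are available in the wall. At a vertex of degree two of a subgraph of the grid there starts an unused link, and its first inner site can serve as a tooth. These teeth are distinct and nonadjacent because links have length at least four. Thus every path through vertices of degree two carries a comb.

**Lemma 4.** Let $a,b\in T$ and let $T$ have a family of $M$ combs. Suppose that the last base of each finite comb is at distance at least $m$ from $a$ in $T$. For a set $Z$ of teeth put $f(Z)=|\Gamma_{T\cup Z}(a,b)|$, and let $\gamma$ be the minimum of $f(\{w\})-f(\emptyset)$ over the first teeth $w$ of the combs. If $f(\emptyset)\le y\le f(\emptyset)+\gamma/\theta$ then some $Z$ satisfies

$$|y-f(Z)|\le2\theta^{-1}\kappa^{-3}(1-\kappa)^m.$$

If all combs are infinite then some $Z$ satisfies $f(Z)=y$.

*Proof.* The tree together with all teeth is a tree, so the matrix can be assumed attractive on it. For a tooth $w\notin Z$ with base $p$, call $g_Z(w)=f(Z\cup\{w\})-f(Z)$ its *gain*. Write $\Gamma=\Gamma_{T\cup Z}$ and $\Gamma'=\Gamma_{T\cup Z\cup\{w\}}$. Eliminating $w$ subtracts $x=q_{pw}^2/q_{ww}\in[\kappa^2,1]$ from $q_{pp}$. The resolvent identity gives

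$$g_Z(w)=x\,\bigl(1+x\Gamma'(p,p)\bigr)\,\Gamma(a,p)\Gamma(p,b),$$

and hence

$$\kappa^2\,\Gamma(a,p)\Gamma(p,b)\le g_Z(w)\le2\kappa^{-1}\,\Gamma(a,p)\Gamma(p,b).\tag{1}$$

By Lemma 1, the gains of consecutive teeth outside $Z$ have a ratio of at least $\kappa^{2h+3}/2\ge\theta$. The gains tend to zero along an infinite comb, and they do not decrease when $Z$ grows.

Start with $Z_0=\emptyset$ and visit the combs cyclically. A tooth is *free* if it comes after all teeth already chosen from its comb. At step $k$ let $\delta_k=y-f(Z_k)$, and stop if $\delta_k=0$. Otherwise add to $Z_k$ the first free tooth of the current comb whose gain is at most $\delta_k$. Stop if there is none.

The following claim is proved by induction: at step $k$, the first free tooth of the current comb, if any, has gain at least $\theta\delta_k$. At the first visit of a comb this follows from $\gamma\ge\theta\delta_0$. Whenever the claim holds, the chosen tooth has gain at least $\theta\delta_k$, because it is either the first free tooth or follows a free tooth of gain greater than $\delta_k$. Thus

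$$0\le\delta_{k+1}\le(1-\theta)\delta_k.$$

The successor of the chosen tooth has gain at least $\theta^2\delta_k$, at this and all later steps. At the next visit of the comb, $\delta_{k+M}\le\theta\delta_k$, so the claim holds again.

If the procedure never stops then $f(\bigcup_kZ_k)=y$. If it stops with $\delta_k>0$ then the current comb is finite. Its last tooth either has gain greater than $\delta_k$, or was chosen earlier with gain at least $\theta\delta_k$. By (1) and Lemma 1(a), the gain of this tooth never exceeds $2\kappa^{-3}(1-\kappa)^m$. $\square$

**Remark 1.** One comb may produce only a Cantor set of values. Lemma 4 is a nonlinear version of the principle that a sum of sufficiently many Cantor sets, with ratios bounded below, contains an interval, see [8].

Suppose that a tree $T$ with $M$ combs is attached to the rest of an induced subgraph by a single edge $ap$, where $a\in T$. Let the first bases be within distance $\ell$ of $a$. This is called a *dial* at $p$. Eliminating $T\cup Z$ subtracts $q_{ap}^2\Gamma_{T\cup Z}(a,a)$ from $q_{pp}$ and changes nothing else. By (1) and Lemma 1(c), adding a first tooth to $Z=\emptyset$ raises this amount by at least

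$$2\lambda=\kappa^{2\ell+4}.\tag{2}$$

Let $c_0$ be the amount for $Z=\emptyset$. To *set the dial* to $x\in[-\lambda,\lambda]$ means to remove it and subtract $c_0+\lambda+x$ from $q_{pp}$. The resulting matrix is a convex combination of Schur complements with the same off-diagonal entries, so it is $\kappa$-uniform. By Lemma 4 with $a=b$, every setting is realized by a set of teeth up to an error $O((1-\kappa)^m)$. It is realized exactly if the combs are infinite.

A dial acts on a diagonal entry. Frustration is needed to move an off-diagonal entry through zero.

A *core* consists of the frustrated boundary of a grid rectangle, together with outward perpendicular paths of a common length, called *spokes*, at all its vertices other than the corners. The sites where the spokes meet the cycle are the *roots*. Consecutive roots are at distance at most $h$ along the cycle. Two roots $i,j$ divide the cycle into two open arcs. With their spokes, the arcs form two trees $T,T'$, the *arms*. Let $a,b\in T$ be the neighbours of $i,j$, put

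$$\alpha=|q_{ia}\,\Gamma_T(a,b)\,q_{bj}|,$$

and define $\beta$ from $T'$ in the same way. The two paths from $i$ to $j$ have opposite signs. Therefore eliminating both arms creates the entry

$$\pm(\alpha-\beta)\tag{3}$$

between $i$ and $j$, where the sign depends only on the signs of the edges.

**Lemma 5.** Within a bounded distance of any grid vertex there is a core of bounded size, with roots $i,j$, such that $T$ has at least $M+1$ spokes and

$$1\le\beta/\alpha\le4C.\tag{4}$$

The bounds (4) persist when $T$ is enlarged by trees, or by dials with any settings, attached at the ends of its spokes.

*Proof.* Take a nearby frustrated face and give it the coordinates $(0,0)$. For a large constant $k$, consider the four rectangles formed by the faces in $[-k,x]\times[-k,y]$, where $x,y\in\{-1,0\}$. The product of the signs of their boundaries is the sign of the chosen face. Hence one of the boundaries is frustrated. Attach spokes of length $m_0$ to it.

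If the arc of $T$, taken from $i$ to $j$, has $l$ edges, then Lemma 1 gives

$$\kappa^l\le\alpha\le\kappa^{-1}(1-\kappa)^{l-2},\tag{5}$$

and similarly for $\beta$. Fix $i$ and let $j$ run through the other roots so that $T$ grows. For large $k$, (5) shows that $\beta/\alpha$ is less than $2$ at the first position and greater than $2$ at the last. By Lemma 1(c), one move multiplies $\alpha$ by at least $\kappa^{h+1}$ and $\beta$ by at most $\kappa^{-h-1}$. Thus some $j$ satisfies $2\le\beta/\alpha\le2C$.

Since $\alpha\le\beta$, (5) forces $l$ to tend to infinity with $k$, uniformly in $m_0$. Fix $k$ so large that $T$ has at least $M+1$ spokes. Then fix $m_0$ so large that, by Lemma 1(b) and (5), any enlargement at the ends of the spokes changes $\alpha$ by a factor between $\frac12$ and $2$. $\square$

## 5. REPRESENTATIONS ON PLANE GRAPHS

A symmetric matrix is *supported* on a finite graph $H$ if its off-diagonal entries vanish outside the edges. In this section, distances between matrices are taken entrywise.

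**Lemma 6.** For every $m\ge2$ there are a connected plane graph $H$ with degrees at most three, a set of $m$ vertices of degree one on its outer face, called *terminals*, and an integer $\nu$ with the following property. For all small $\tau>0$, every symmetric matrix over the terminals within $\tau^\nu$ of the identity is the Schur complement of a matrix that is supported on $H$ and within $\tau$ of the identity.

*Proof.* For a graph with distinguished terminals and a matrix $B$ supported on it, let $\Phi(B)$ be the terminal block of $\Gamma=B^{-1}$. Call the graph *flexible* if the image under $\Phi$ of every neighbourhood of the identity is a neighbourhood of the identity. Equivalently, the Schur complement $\Phi(B)^{-1}$ has this property.

For flexibility it suffices to find $B$ arbitrarily close to the identity such that $\Phi(B)$ is diagonal and $\Phi$ is a submersion at $B$. Indeed, rescaling the terminals then gives $\Phi(B)=I$. When $\Phi(B)$ is diagonal, varying the diagonal entry of $B$ at a terminal moves, to first order, only the same entry of $\Phi$. So only the off-diagonal entries need attention. The derivative of $\Gamma(u,v)$ with respect to the entry on an edge $xy$ is

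$$-\Gamma(u,x)\Gamma(y,v)-\Gamma(u,y)\Gamma(x,v).\tag{6}$$

First take $m$ disjoint trees, each containing one terminal, and join every two of them by one edge. This can be done so that the terminals have degree one and all degrees are at most three. Let $B$ have a unit diagonal, a small entry $\rho\ne0$ on the edges of the trees, and zero on the joining edges. Then $\Gamma(u,v)\neq0$ if and only if $u$ and $v$ lie in the same tree. By (6), each joining edge moves exactly the entry of its two terminals. The graph is therefore flexible. So are its subdivisions, which are graphs of the same kind.

Next consider the plane graph $J$ that consists of the cycle

$$a,\ a',\ b',\ b,\ c,\ c',\ d',\ d$$

and two adjacent inner vertices $z,z'$, where $z$ is joined to $a',b'$ and $z'$ is joined to $c',d'$. Its terminals are $a,b,c,d$. Let $B$ have a unit diagonal, the entry $\rho$ on $aa',bb',cc',dd',a'z,b'z,zz'$, the entry $\rho^2/(1-\rho^2)$ on $a'b'$, and zero elsewhere.

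Eliminating $z,z'$ cancels the entry on $a'b'$. Hence, for a terminal $u$, the function $\Gamma(u,\cdot)$ is nonzero on the cycle exactly at $u$ and $u'$. Moreover,

$$\Gamma(u,z')=\frac{\rho^2}{1-\rho^2}\bigl(\Gamma(u,a')+\Gamma(u,b')\bigr)$$

is nonzero exactly for $u=a,b$. By (6), the edges $a'b'$, $bc$, $c'd'$, $da$ move exactly the entries $ab$, $bc$, $cd$, $da$, respectively. The edge $z'c'$ moves exactly $ac$ and $bc$, and the edge $z'd'$ moves exactly $ad$ and $bd$. Thus $J$ is flexible.

Draw the first graph in a disc, with the terminals on the boundary and finitely many simple crossings. Subdivide it so that each crossing involves two short edges $ac$ and $bd$ whose ends have degree two, are otherwise nonadjacent, and belong to no other crossing. Replace each such pair of edges by a copy of $J$. The resulting graph $H$ is plane and has degrees at most three.

Let $B$ be supported on the subdivided graph and close to the identity. At a crossing, choose a matrix on $J$, close to the identity, whose Schur complement is the identity plus the entries of $B$ on $ac$ and $bd$. Delete these entries from $B$ and add the matrix on $J$, with its four terminal diagonal entries lowered by one. Eliminating the new vertices returns $B$. Hence $H$ is flexible.

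Let $\psi(\tau)$ be the supremum of the numbers $s\le1$ such that all symmetric matrices within $s$ of the identity are Schur complements of matrices on $H$ within $\tau$ of the identity. For small $\tau>0$ this function is positive, and it is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially [3, Section 2.6]. Applied to $1/\psi(1/x)$, this gives $\psi(\tau)>\tau^\nu$ for some $\nu$ and all small $\tau$. $\square$

**Remark 2.** Replacing crossings by planar pieces is a familiar device, used for instance for the universal spin models of [9]. There, the couplings are chosen according to the system to be simulated. Translation invariant universal models with specially designed interactions were built in [12]. In Theorem 1 the interactions are given in advance, and the only freedom is the set $K$.

## 6. REPRESENTABILITY INSIDE A FIELD

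The Poincaré–Miranda theorem [13] is used in the following form. Let $F\colon[-\lambda,\lambda]^m\to\mathbb R^m$ be continuous. Suppose that, for every $e$, the coordinate $F_e$ is at least $\tau$ on one of the faces $x_e=\pm\lambda$ and at most $-\tau$ on the other. Then the image of $F$ contains $[-\tau,\tau]^m$.

Combs enclosed by a plane network must be finite, so they cannot be exact. However, a network of diameter of order $R$ has room for combs of length of order $R^2$. Their errors $e^{-cR^2}$ are negligible against the signals, which are at least $e^{-O(R)}$. Infinite combs in the outer face then remove the errors.

**Proof of Theorem 1.** *Step 1: the network.* Take $H$ and $\nu$ from Lemma 6, with $n+\binom n2$ terminals. Denote $n$ terminals that are consecutive on the outer face by $v_1,\dots,v_n$, and the others by $v_{kl}$, $1\le k<l\le n$. Draw $H$ by polygonal arcs in the open right half-plane, and add the following without crossings.

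- Each edge gets a marked point. From it there start, on one side of the edge, $M$ arcs and one binary tree with $M$ leaves. Each of these $2M$ loose ends reaches the boundary of its own, otherwise empty, square.
- At each $v_{kl}$ there starts a binary tree whose $M$ last branches are horizontal half-lines going to the right.
- Each $v_k$ is joined to the boundary of the half-plane by a horizontal segment.

Magnify this picture by a large factor $R$, translate it to an arbitrary place, and trace it in the grid. Put a core from Lemma 5 near each marked point. The cores have bounded size, and the ends of their spokes lie on the boundary of a rectangle. Through a sufficiently wide annulus of the grid, any selection of these ends can be connected by disjoint paths to equally many paths that arrive in the same cyclic order. Connect the two halves of the edge to the spokes at $i$ and $j$, in the order that puts the arm $T$ on the side of the other $M+1$ arcs. Connect those arcs to spokes of $T$.

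All bounded arcs become paths of length $O(R)$. Continue each loose end inside its square by a path of length at least $cR^2$. Here and below, the positive constants $c$ and the constants in $O(\cdot)$ depend only on the field and $n$, and not on the place of the picture.

In each core, $M$ spokes of $T$ have now been prolonged. They carry $M$ combs, with first bases within distance $h$ of the cycle. A further spoke ends in an *inner dial*, whose combs run along the last branches of the binary tree. At each $v_{kl}$ there is an *outer dial* with infinite combs. In (2) take for all dials the same $\ell$, a constant multiple of $R$. The errors in Lemma 4 are at most

$$\delta=O(e^{-cR^2}).$$

The segments at $v_1,\dots,v_n$ are left out until Step 5.

*Step 2: one edge.* Consider the core on an edge $e$ of $H$ and set its dial to $0$. Every walk from $a$ to $b$ in $T$ passes through each root $p\in T$. Thus $|\Gamma_T(a,p)\Gamma_T(p,b)|\ge|\Gamma_T(a,b)|$. By (1) and Lemma 1(c), the combs on the spokes satisfy $\gamma\ge\kappa^{2h+2}f(\emptyset)$, whence $\gamma/\theta\ge4Cf(\emptyset)$. By (4) and Lemma 4, their teeth can be chosen so that $|\alpha-\beta|\le\delta$. Fix this choice.

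Now vary the setting $x_e$ of the dial, which sits at a site $p'$ at a bounded distance from $a$ and $b$. The derivative of $\alpha$ is

$$|q_{ia}\,\Gamma_T(a,p')\,\Gamma_T(p',b)\,q_{bj}|\ge c.$$

For large $R$, the values of $\alpha-\beta$ at $x_e=\pm\lambda$ therefore have opposite signs and absolute values at least $c\lambda/2$.

After the arms are eliminated, the ends of $e$ are joined by a path of length $O(R)$. One of its edges carries the entry (3), and the others carry entries of $Q$. Eliminate the inner sites of this path. Up to a fixed sign, the new entry between the ends of $e$ is the product of the entries along the path, divided by the determinant of the inner block. This determinant lies in $(0,1]$.

Consequently, there is $\tau=e^{-c'R}$, with a constant $c'>0$, such that the new entry is at least $\tau$ at one of the settings $x_e=\pm\lambda$ and at most $-\tau$ at the other.

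*Step 3: all edges.* Set the outer dials to $0$ and the inner ones to $x=(x_e)$. Eliminate everything except the vertices of $H$. This gives a matrix $B(x)$ that is supported on $H$ and continuous in $x$. Its diagonal entries lie in $[\kappa,1]$, and its entry on $e$ depends only on $x_e$. By Step 2 and the Poincaré–Miranda theorem, the normalized entries

$$B_{uv}/\sqrt{B_{uu}B_{vv}},\qquad uv\text{ an edge of }H,$$

simultaneously take any prescribed values in $[-\tau,\tau]$.

Put $s=(\tau/2)^\nu$. Let $P$ be the matrix over the terminals with a unit diagonal, the entry $s^2$ between $v_k$ and $v_l$, the entry $s$ between $v_{kl}$ and each of $v_k,v_l$, and zero elsewhere. By Lemma 6, $P$ is the Schur complement of a matrix on $H$ within $\tau/2$ of the identity. The normalized entries of this matrix lie in $[-\tau,\tau]$, so $x$ can be chosen to reproduce them.

The Schur complement of $B(x)$ on the terminals is then $\Delta P\Delta$, where $\Delta$ is a positive diagonal matrix. The squares of its entries $\Delta_k,\Delta_{kl}$ lie in $[\kappa,1]$. Realize the inner settings $x$ by sets of teeth, up to the error $\delta$, and fix these sets.

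*Step 4: the outer dials.* Set the outer dials to $y=(y_{kl})\in[-\lambda,\lambda]^{\binom n2}$. Every such $y$ is realized exactly by a set of teeth. Up to an error $O(\delta)$, the Schur complement on the terminals is $\Delta P\Delta$ with $y_{kl}$ subtracted from the diagonal entry at $v_{kl}$. Eliminating the terminals $v_{kl}$ leaves a matrix $(b_{kl})$ over $v_1,\dots,v_n$ with

$$b_{kl}=-\Delta_k\Delta_l\,s^2\,\frac{y_{kl}}{\Delta_{kl}^2-y_{kl}}+O(\delta),\qquad k<l.\tag{7}$$

The denominators lie in $[\kappa,1]$, and $\delta=o(s^2\lambda)$ as $R\to\infty$. Thus all entries (7) are $O(s^2\lambda)$. On the faces $y_{kl}=\pm\lambda$, the entry $b_{kl}$ has the sign of $-y_{kl}$ and absolute value at least $cs^2\lambda$.

Suppose that arbitrary pendant paths are attached at $v_1,\dots,v_n$. Eliminating them changes only the diagonal entries $b_{kk}$, which remain in $[\kappa,1]$. The conditional covariances are therefore

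$$\Gamma(v_k,v_l)=-\frac{b_{kl}}{b_{kk}b_{ll}}+O(s^4\lambda^2).$$

Hence, for all large $R$, wherever the picture is placed and whatever the pendant paths are,

$$\Gamma(v_k,v_l)\text{ is nonzero and has the sign of }y_{kl}\text{ whenever }y_{kl}=\pm\lambda.\tag{8}$$

*Step 5: the prescribed sites.* Use the coordinates of Lemma 3. Every polygonal arc in $\mathbb R^d$ can be followed, within a bounded distance, by a walk in $G$. So there is $D_0$ such that arcs at distance at least $D_0$ are followed by disjoint and nonadjacent walks. Fix $R$ so large that (8) holds, that the free ends of the segments at $v_1,\dots,v_n$ are more than $2D_0$ apart, and that the rest of the network is more than $2D_0$ to the right of them.

Among the directions in the grid plane within $45^\circ$ of the first axis, one makes an angle of at least $n^{-2}$ with every line $w_kw_l$. If $D$ is large, the half-lines from $w_1,\dots,w_n$ in this direction are more than $2D_0$ apart. Follow them to a hyperplane that is perpendicular to the first axis and lies to the right of all the sites.

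In $\mathbb R^{d-1}$, any set of $n$ points more than $2D_0$ apart can be moved to any other such set while this spacing is kept. It suffices to dilate both sets, and a motion between them, by a large factor. Performing such a motion slowly while advancing to the right gives $n$ arcs at mutual distances at least $D_0$. They lead from the sites to the free ends of the segments in a suitably placed picture. Build the network at that place. After renumbering the sites, $w_k$ is led to $v_k$.

Follow the $k$th arc by a walk. Take a shortest path from $w_k$ to $v_k$ within the union of this walk and the segment at $v_k$. These $n$ paths are induced and mutually nonadjacent, and they are attached to the network only at $v_1,\dots,v_n$. Let $U$ consist of these paths, the network and the chosen teeth, and put $K=\mathbb Z^d\setminus U$.

By block inversion,

$$\Gamma_U(w_k,w_l)=c_kc_l\,\Gamma_U(v_k,v_l),\qquad k\ne l,$$

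where $c_k$ depends only on the $k$th pendant path and is nonzero by Lemma 1(c). The conditional correlations of $\xi_{w_1},\dots,\xi_{w_n}$ depend on the teeth of the outer dials only through $y$, and they are continuous in $y$. By (8), the correlation of $\xi_{w_k}$ and $\xi_{w_l}$ has opposite constant signs on the faces $y_{kl}=\pm\lambda$. By compactness, its absolute value there is at least some $\eta>0$. The Poincaré–Miranda theorem completes the proof. $\square$

**Corollary 1.** In Theorem 1, each of the correlation matrices is attained up to an error $O(e^{-cm})$ by conditioning on at most $m$ sites, where the constants may also depend on $w_1,\dots,w_n$. In particular, every pattern of nonzero signs of all partial correlations that occurs arbitrarily close to the identity occurs on these sites given a finite set.

*Proof.* The connected set $U$ consists of a finite part and finitely many infinite paths with teeth. Hence $O(m)$ of its sites are within distance $m$ of $w_1,\dots,w_n$ in $U$. Condition only on their neighbours outside $U$ and apply Lemma 1(b). $\square$

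**Theorem 2.** For a periodic lattice field on $\mathbb Z^d$, $d\ge2$, exactly one of the following holds.

(i) The field is not frustrated, and all its minors are separation graphoids.

(ii) The field is frustrated, and every relation representable near the identity is its minor, on any sufficiently distant sites.

Moreover, a relation is a minor of all frustrated periodic lattice fields in dimensions $d\ge2$ if and only if it is representable near the identity.

*Proof.* A field that is not frustrated can be assumed attractive. By Lemma 1, $\Gamma_U(i,j)\ne0$ if and only if $i$ and $j$ are connected within $U$. The minor over $V$ given $K$ is then the separation graphoid of a graph on $V$. In this graph, two sites are adjacent if they are joined by a path whose inner sites avoid $K\cup V$. A frustrated periodic field is densely frustrated, and (ii) follows from Theorem 1.

It remains to prove the necessity in the last assertion. Let $G$ be the triangular lattice, and let $A^{G,\varepsilon}$ have a unit diagonal, the entry $\varepsilon$ on the edges and zero elsewhere. For $0<\varepsilon<\frac16$, the matrix $A^{G,\varepsilon}/(1+6\varepsilon)$ defines a stationary lattice field in which every triangle is frustrated. Its spectrum tends to $\{1\}$ as $\varepsilon\to0$, so all its conditional covariance matrices tend uniformly to the identity. A common minor of these fields is thus representable near the identity. $\square$

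**Remark 3.** The relations representable near the identity include the separation graphoids and their duals [14, Theorem 1]. They include the d-separation relations of finite acyclic directed graphs, because faithful coefficients are dense, see [7]. The matrices in [14, Table 1] tend to the identity, except for those numbered 3, 4, 17, 18 and 20. Together with duality, this shows that at least 46 of the 53 isomorphism classes of regular Gaussian structures on four variables occur in every densely frustrated lattice field with $d\ge2$.

The next corollary uses an encoding of incidence geometry by *CI* statements, in the manner of [4].

**Corollary 2.** Fix a densely frustrated lattice field with $d\ge2$. Deciding whether a finite list of *CI* statements and their negations holds in some minor of the field is hard for the existential theory of the reals.

*Proof.* This hardness is known for deciding whether prescribed incidences and nonincidences of points and lines can be realized in the real projective plane [17]. After adding a general point and a general line, every object takes part in a nonincidence.

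Introduce variables $x_1,x_2,x_3$, and one variable for each point $p$ and each line $l$. Require the $x_k$ to be pairwise independent, and each $p$ to be independent of each $l$ given $x_1,x_2,x_3$. Require $p$ and $l$ to be independent if and only if they are incident. The first two requirements give

$$\operatorname{corr}(p,l)=\sum_{k=1}^3\operatorname{corr}(p,x_k)\operatorname{corr}(l,x_k).$$

Thus any regular Gaussian solution provides homogeneous coordinates of a realization.

Conversely, given a realization, take independent standard normal $x_k$. Assign to each object a small multiple of the corresponding linear form in $x_1,x_2,x_3$, plus its own independent standard normal noise. These solutions come arbitrarily close to the identity, and Theorem 1 applies. $\square$

**Remark 4.** Up to scaling, Theorem 1 covers the concentration matrix $A^{G,\varepsilon}$ on every nonbipartite lattice graph with $d\ge2$, for every $\varepsilon>0$ at which it is positive and boundedly invertible. For transcendental $\varepsilon$, the proof of [14, Theorem 1] shows that conditioning sets with finite complements yield no *CI* beyond separation. Thus there is no conflict with perfectness on finite graphs.

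The theorem also covers the autoregressions

$$\xi_v=a_v\xi_{v-(1,0)}+b_v\xi_{v-(0,1)}+\zeta_v,\qquad v\in\mathbb Z^2,$$

with standard Gaussian white noise $\zeta$, coefficients bounded away from zero, and $\sup|a_v|+\sup|b_v|<1$. The triangle formed by $v$ and its two parents carries the entries $-a_v$, $-b_v$ and $a_vb_v$. It is therefore frustrated whatever the signs of the coefficients are.

In accordance with the duality of [14], Theorem 1 remains true when $Q$ is taken as the covariance matrix. The conditional covariance of $V$ given $U\setminus V$ is then the inverse of the $V$-block of $\Gamma_U$. Inversion followed by normalization is a homeomorphism of the positive definite correlation matrices that fixes the identity.

**Remark 5.** Theorem 1 fails for $d=1$. If the interactions have range $p$, then $p$ consecutive sites separate the two sides, so the conditional covariances between the sides have rank at most $p$.

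It also fails when a finite set $F$ meets all frustrated cycles. Change signs so that the field is attractive outside $F$, take $n$ sites outside $F$, and eliminate $F\cap U$ last. Their conditional concentration matrix is an attractive matrix minus the Gram matrix of $n$ vectors in $\mathbb R^{|F|}$. At most $|F|+1$ such vectors can have pairwise negative products. Hence, for $n>2|F|+2$, the conditional concentration matrix of the original variables cannot have all entries positive.

Nonperiodic fields between this case and dense frustration are not classified here. Neither is it determined which further relations, not representable near the identity, occur in a particular frustrated field.

## REFERENCES

[1] A. A. Amini, B. Aragam, and Q. Zhou: On perfectness in Gaussian graphical models. arXiv:1909.01978.

[2] J. Besag: Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. Ser. B* 36 (1974), 192–236.

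[3] J. Bochnak, M. Coste, and M.-F. Roy: *Real Algebraic Geometry.* Springer, Berlin 1998.

[4] T. Boege: Incidence geometry in the projective plane via almost-principal minors of symmetric matrices. arXiv:2103.02589.

[5] T. Boege: Gaussoids are two-antecedental approximations of Gaussian conditional independence structures. *Ann. Math. Artif. Intell.* 90 (2022), 645–673.

[6] T. Boege, A. D'Alì, T. Kahle, and B. Sturmfels: The geometry of gaussoids. *Found. Comput. Math.* 19 (2019), 775–812.

[7] P. Boeken, P. Forré, and J. M. Mooij: Are Bayesian networks typically faithful? arXiv:2410.16004.

[8] C. A. Cabrelli, K. E. Hare, and U. M. Molter: Sums of Cantor sets. *Ergodic Theory Dynam. Systems* 17 (1997), 1299–1313.

[9] G. De las Cuevas and T. S. Cubitt: Simple universal models capture all classical spin physics. *Science* 351 (2016), 1180–1183.

[10] S. Fallat, S. Lauritzen, K. Sadeghi, C. Uhler, N. Wermuth, and P. Zwiernik: Total positivity in Markov structures. *Ann. Statist.* 45 (2017), 1152–1184.

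[11] F. Harary: On the notion of balance of a signed graph. *Michigan Math. J.* 2 (1953), 143–146.

[12] T. Kohler and T. Cubitt: Translationally invariant universal classical Hamiltonians. *J. Stat. Phys.* 176 (2019), 228–261.

[13] W. Kulpa: The Poincaré–Miranda theorem. *Amer. Math. Monthly* 104 (1997), 545–550.

[14] R. Lněnička and F. Matúš: On Gaussian conditional independence structures. *Kybernetika* 43 (2007), 327–342.

[15] D. M. Malioutov, J. K. Johnson, and A. S. Willsky: Walk-sums and belief propagation in Gaussian graphical models. *J. Mach. Learn. Res.* 7 (2006), 2031–2064.

[16] F. Matúš: Conditional independence structures examined via minors. *Ann. Math. Artif. Intell.* 21 (1997), 99–128.

[17] N. E. Mnëv: The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In: *Topology and Geometry – Rohlin Seminar* (Lecture Notes in Mathematics 1346), Springer, Berlin 1988, pp. 527–543.

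[18] D. Montague and B. Rajaratnam: Graphical Markov models for infinitely many variables. arXiv:1501.07878.

[19] S. Sullivant: Gaussian conditional independence relations have no finite complete characterization. *J. Pure Appl. Algebra* 213 (2009), 1502–1506.

[20] C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu: Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* 41 (2013), 436–463.
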